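\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{\textsc{Controllability of measure driven integrodifferential equations with nonlocal conditions: strongly continuous resolvents and singular measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
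\maketitle

\begin{abstract}
We study exact controllability of a semilinear integrodifferential equation in a Banach space, with a nonlocal initial condition and a nonlinearity driven by a Stieltjes measure $\mathrm dh$. Niang, Ly, Ndiaye and Diop proved controllability for norm-continuous resolvents under two smallness conditions. We show that their hypotheses force the coefficients to be bounded. We extend their theorem, still under smallness conditions, to strongly continuous resolvents and to controllability operators that are only surjective.

Our main result removes the smallness of the nonlinearity. Let the linear part be exactly controllable, with bounded analytic coefficients, and let $h'$ vanish on a set of positive measure in each left neighbourhood of the final time, as it does for every singular $h$. Then the system is controllable for every Carath\'eodory nonlinearity with linear growth and noncompactness bounds, however large, and every compact sublinear nonlocal term. The statement is false for each $h$ that violates this condition. For singular $h$ and a linear part that is also time-invariant or memoryless, we allow Lipschitz multipoint conditions of any size at interior times.
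\end{abstract}

\noindent\textbf{\textit{Mathematical Subject Classification:}} 26A42, 34K30, 47H08, 93B05.

\section{Introduction}

An equation driven by a Stieltjes measure describes continuous evolution and jumps in a single formula. Its jump times may accumulate, as in Zeno behaviour, or even be dense. Nonlocal initial conditions, studied by Byszewski \cite{Bys}, tie the initial state to later values of the solution. A basic instance is the multipoint condition used by Deng \cite{Deng}.

In control theory one asks whether a controllable linear system remains controllable when such effects are added. Guevara and Leiva \cite{GL} put forward the general expectation that it often does. We consider the question for
\begin{equation}\label{sys}
\begin{cases}
\mathrm d\zeta(t)=\Big[\A(t)\zeta(t)+\displaystyle\int_0^t\Delta(t,s)\zeta(s)\dd s+\V u(t)\Big]\mathrm dt+\delta(t,\zeta(t))\dd h(t),\quad t\in I,\\
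\zeta(0)+g(\zeta)=\zeta_0.
\end{cases}
\end{equation}
Here $I=[0,a]$, $\X$ and $\K$ are Banach spaces, $\V\in\mathcal L(\K,\X)$, $u\in L^2(I,\K)$, and $h$ is nondecreasing and left-continuous. We write $\R(t,s)$ for the resolvent operator of the linear part, and $Zu=\int_0^a\R(a,s)\V u(s)\dd s$.

Measures of noncompactness were applied to nonlocal controllability by Ji, Li and Wang \cite{JLW} for impulsive systems, by Cao and Sun \cite{CS} for \eqref{sys} with $\Delta=0$, and by Gu and Sun \cite{GS} for fractional equations. Obukhovski and Zecca \cite{OZ} treated inclusions with noncompact semigroups, without a driving measure. The closest work is that of Niang, Ly, Ndiaye and Diop \cite{NLND}. They assume that $\R$ is norm-continuous, that $\delta$ and $g$ satisfy hypotheses \textbf{(A2)} and \textbf{(A3)} of Section \ref{sect3}, and that $Z$ has a right inverse with
\begin{equation}\label{oldZ}
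\|Z^{-1}\|\le L_3,\qquad \lambda\big((Z^{-1}Q)(t)\big)\le P_Z(t)\lambda(Q),\qquad P_Z\in L^1(I).
\end{equation}
Here $\lambda$ is the Hausdorff measure of noncompactness. With $\|\R\|\le L_1$ and $\|\V\|\le L_2$, they obtain controllability when
\begin{gather}
c\big[L_1+L_1L_2L_3\sqrt a\,(1+L_1)\big]+L_1\gamma\big[1+L_1L_2L_3\sqrt a\big]\int_0^an\dd h<1,\label{old1}\\
\Big(2L_1+4L_1^2L_2\int_0^aP_Z\dd s\Big)\int_0^aU\dd h<1.\label{old2}
\end{gather}
(Condition \eqref{old1} is printed there with $\le$, but the proof uses the strict inequality.)

The contributions of the present paper are the following.
\begin{enumerate}
\item The hypotheses of \cite{NLND} force every $\A(t)$ to be bounded (Proposition \ref{bounded}). Theorem \ref{general} contains the result just quoted, needs only strong continuity of $\R$, and weakens \eqref{old2}. With different constants, it also applies when $Z$ is only surjective.
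\item Consider the condition
\begin{equation}\tag{D}\label{D}
\{t\in(b,a):h'(t)=0\}\ \text{ has positive Lebesgue measure for every }b\in[0,a).
\end{equation}
Every singular $h$, and so every pure jump function, satisfies it. Suppose that \eqref{D} holds, the coefficients are bounded and analytic, $Z$ is onto, and $\delta$ satisfies \textbf{(A2)} with linear growth. Then \emph{no restriction on the size of $\delta$ is needed} (Theorem \ref{main}(i)). Of \eqref{oldZ}--\eqref{old2} there remains only a bound on the growth rate $c$ of the compact map $g$, and it is void when $g$ is sublinear.
\item Condition \eqref{D} is necessary for this statement (Theorem \ref{sharp}). Analyticity cannot be replaced by $C^\infty$ smoothness (Remark \ref{limits}).
\item If moreover $h$ is singular and the linear part is time-invariant or memoryless, then $g$ need be neither compact nor small. Lipschitz multipoint conditions at interior times are allowed with arbitrary constants (Theorem \ref{main}(ii)).
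\item The criterion behind these results (Theorem \ref{criterion}) allows unbounded coefficients. We apply it to a viscoelastic string controlled along its whole length, and to a Schr\"odinger equation with localized control and a measure of nowhere dense support.
\end{enumerate}
The main idea is to steer the linear part along trajectories that are small in $L^1$ of the driving measure. The controls that do this may be very large, but their size does not enter the conditions on $\delta$.

Section \ref{sect2} contains the tools, Section \ref{sect3} the controllability theorems, and Section \ref{sect4} the examples.

\section{Preliminaries}\label{sect2}

All Banach spaces are regarded as real. We put $\Sigma=\{(t,s):0\le s\le t\le a\}$, and $\mu$ is the measure on $[0,a)$ with $\mu([s,t))=h(t)-h(s)$. Measures are finite, nonnegative and Borel. The mass of $\nu$ is $|\nu|$, and $\nu'$ is the density of its absolutely continuous part. Thus $\mu'=h'$ a.e.

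A bounded linear map $P$ has \emph{lifting constant} $\kappa$ if every $y$ in its target space has a preimage of norm at most $\kappa\|y\|$. Every surjection between Banach spaces has one. Successive approximation shows that
\begin{equation}\label{stable}
\text{if $P$ has lifting constant $\kappa$ and $\|\tilde P-P\|\le\tfrac1{2\kappa}$, then $\tilde P$ has lifting constant $2\kappa$.}
\end{equation}

\subsection{Integrodifferential equations}

The operators $\A(t)$ are closed, with a common dense domain $\Y$ carrying the graph norm of $\A(0)$. The maps $\A$ and $\Delta$ are continuous into $\mathcal L(\Y,\X)$. We assume throughout that there is a resolvent operator in the sense of Grimmer \cite{Gr}. This is a family $\R(t,s)\in\mathcal L(\X)$, jointly strongly continuous on $\Sigma$ both in $\X$ and in $\Y$, such that $\R(s,s)=\mathrm{id}$ and, for $y\in\Y$,
\begin{align}
\partial_t\R(t,s)y&=\A(t)\R(t,s)y+\int_s^t\Delta(t,r)\R(r,s)y\dd r,\label{res}\\
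\partial_s\R(t,s)y&=-\R(t,s)\A(s)y-\int_s^t\R(t,r)\Delta(r,s)y\dd r.\notag
\end{align}
Fix $L_1\ge\sup_\Sigma\|\R\|\ge1$ and $L_2\ge\|\V\|$. For $u\in L^2(I,\K)$ put
\[
x_u(t)=\int_0^t\R(t,s)\V u(s)\dd s .
\]
This function is continuous, $\|x_u\|_\infty\le L_1L_2\sqrt a\,\|u\|_{L^2}$, and $Zu=x_u(a)$.

\subsection{Norm-continuity and the rank condition}

Triggiani \cite{Tr} showed that a compact semigroup excludes exact controllability in infinite dimensions. Norm-continuity gives a related obstruction. The differentiability assumed below follows from condition (R) of \cite{NLND}.

\begin{prop}\label{bounded}
Suppose that $\A(\cdot)y$ and $\Delta(\cdot,\cdot)y$ are $C^1$ for each $y\in\Y$. If $\R$ is norm-continuous on $\{s<t\}$ and $Z$ is onto, then $\Y=\X$. Hence all $\A(t)$ and $\Delta(t,s)$ are bounded on $\X$.
\end{prop}

\begin{proof}
By uniform boundedness, $\A'$ and $\partial_2\Delta$ are bounded in $\mathcal L(\Y,\X)$. By continuity and compactness of $I$, the graph norms of the $\A(t)$ are uniformly equivalent. For $y\in\Y$ let $w(t)=\int_s^t\R(r,s)y\dd r$. Integrating \eqref{res} and then integrating by parts, we get
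\[
\R(t,s)y-y=\A(t)w(t)+\int_s^t\Big[\big(\Delta(r,r)-\A'(r)\big)w(r)-\int_s^r\partial_2\Delta(r,\tau)w(\tau)\dd\tau\Big]\mathrm dr .
\]
Gronwall's inequality gives $\|w(t)\|_\Y\le C\|y\|$ uniformly on $\Sigma$. By density, the operators $\int_s^t\R(r,s)\dd r$ are uniformly bounded and strongly continuous from $\X$ into $\Y$. By Fubini's theorem, $\int_0^tx_u(r)\dd r\in\Y$. Hence $Z_\varepsilon u=\varepsilon^{-1}\int_{a-\varepsilon}^ax_u(r)\dd r$ lies in $\Y$. Moreover,
\[
\|x_u(r)-x_u(a)\|\le L_2\|u\|_{L^2}\Big[\Big(\int_0^r\|\R(r,s)-\R(a,s)\|^2\dd s\Big)^{1/2}+L_1\sqrt{a-r}\Big].
\]
By dominated convergence, $\|Z_\varepsilon-Z\|\to0$. By \eqref{stable}, some $Z_\varepsilon$ is onto, so $\Y=\X$.
\end{proof}

We call $\R$ \emph{smooth} if it is $C^\infty$ on $\Sigma$ in operator norm. In that case we give $\K^{k+1}$ the norm $\sum_j\|v_j\|$ and put
\[
F_j(t,s)=(-\partial_s)^j\R(t,s)\V,\qquad F^k(t,s)v=\sum_{j=0}^kF_j(t,s)v_j .
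\]
The \emph{rank condition holds at $\tau\in I$} if $F^k(\tau,\tau):\K^{k+1}\to\X$ is onto for some $k$. For constant $\A$ and $\Delta=0$ we have $F_j(\tau,\tau)=\A^j\V$, so this is Kalman's condition.

We say that the \emph{coefficients are analytic} if $\Y=\X$ and $\A$, $\Delta$ extend holomorphically, with values in the complexification of $\mathcal L(\X)$, to neighbourhoods of $I$ and $\Sigma$. They are \emph{time-invariant} if $\A$ is constant and $\Delta$ depends only on $t-s$. The next lemma adapts the criteria of Silverman and Meadows \cite{SM} and of Korobov and Rabah \cite{KR} to equations with memory.

\begin{lem}\label{rank}
Suppose that the coefficients are analytic and $Z$ is onto. Then $\R$ is smooth and the rank condition holds at $a$. If in addition the coefficients are time-invariant or $\Delta=0$, it holds at every point of $I$.
\end{lem}

\begin{proof}
Let $\Omega=\Sigma+\{(t,s)\in\mathbb C^2:|t|,|s|<\varepsilon\}$ with $\varepsilon$ small. If $(t,s)\in\Omega$, then $(r,\tau)\in\Omega$ for all $r$ on the segment $[s,t]$ and $\tau$ on the segment $[s,r]$. So the Picard iterates for the integrated form of \eqref{res}, taken along segments, are holomorphic on $\Omega$. Their successive differences are bounded by $C^j|t-s|^j/j!$. Thus $\R$ has a bounded holomorphic extension to $\Omega$.

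Fix $\tau\in I$ and suppose that no $F^k(a,\tau)$ is onto. Then no adjoint is bounded below, so there are unit vectors $\xi_k\in\X^*$ with $\|F_j(a,\tau)^*\xi_k\|\le1/k$ for $j\le k$. Take any unit vectors $v_k\in\K$. The functions $s\mapsto\langle\xi_k,\R(a,s)\V v_k\rangle$ are holomorphic and uniformly bounded on a connected neighbourhood of $I$, and each of their derivatives at $\tau$ tends to $0$. By Montel's theorem and the identity theorem, they tend to $0$ uniformly on $I$. Since the $v_k$ are arbitrary, $\sup_s\|F_0(a,s)^*\xi_k\|\to0$. Hence $\|Z^*\xi_k\|\to0$, which contradicts the surjectivity of $Z$.

So for each $\tau$ some $F^k(a,\tau)$ is onto. Taking $\tau=a$ proves the first claim. In the time-invariant case, $\R(t,s)=\R(t-s,0)$, so $F^k(\tau,\tau)$ does not depend on $\tau$. If $\Delta=0$, then $F^k(a,\tau)=\R(a,\tau)F^k(\tau,\tau)$ and $\R(a,\tau)$ is invertible.
\end{proof}

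\subsection{Regulated functions and measure of noncompactness}

Let $\Reg(I,\X)$ be the Banach space of regulated functions with the supremum norm. Step functions are dense in it. For a bounded subset $Q$ of a Banach space $E$, let $\lambda_E(Q)$ be the infimum of the $r$ such that finitely many balls of $E$ of radius $r$ cover $Q$. We write $\lambda=\lambda_\X$. On a closed subspace $\X_0$ we have $\lambda_{\X_0}\le2\lambda$. For a set $D$ of functions, $D(t)$ is its set of values at $t$.

\begin{lem}[Heinz \cite{He}]\label{heinz}
Let $(f_j)$ be a sequence in $L^1(\nu;\X)$ dominated by one integrable function. If $\lambda(\{f_j(s)\}_j)\le m(s)$ for $\nu$-a.e.\ $s$, with $m\in L^1(\nu)$, then $\lambda(\{\int f_j\dd\nu\}_j)\le2\int m\dd\nu$.
\end{lem}

For $f\in L^1(\mu;\X)$ put $\Gamma f(t)=\int_{[0,t)}\R(t,s)f(s)\dd\mu(s)$. Dominated convergence shows that $\Gamma f$ is regulated, and $\|\Gamma f\|_\infty\le L_1\|f\|_{L^1(\mu)}$. The next lemma replaces norm-continuity. It is a Stieltjes version of a known property of the Cauchy operator of a semigroup \cite{KOZ}.

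\begin{lem}\label{compact}
Let $(f_j)$ be a sequence in $L^1(\mu;\X)$ dominated by one integrable function. If $\{f_j(s)\}_j$ is relatively compact for $\mu$-a.e.\ $s$, then $\{\Gamma f_j\}_j$ is relatively compact in $\Reg(I,\X)$.
\end{lem}

\begin{proof}
Let $e_1=0,e_2,\dots$ be dense in a separable subspace containing almost all values of all $f_j$. The functions $\sup_j\min_{i\le N}\|f_j(s)-e_i\|$ are dominated and decrease to $0$ a.e. So, uniformly in $j$, the $f_j$ are approximated in $L^1(\mu;\X)$ by sums $\sum_{i\le N}\one_{E_{ij}}e_i$. It therefore suffices to show that $\{\Gamma(\one_Ee):E\text{ Borel}\}$ is totally bounded for each fixed $e$.

Approximate $\R(t,s)e$ uniformly on $\Sigma$ by a polynomial with coefficients in $\X$. This reduces the claim to the scalar families $t\mapsto\int_{[0,t)\cap E}s^l\dd\mu(s)$, with $l$ fixed. These functions vanish at $0$ and are $a^l$-Lipschitz functions of $h(t)$. The Arzel\`a--Ascoli theorem finishes the proof.
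\end{proof}

A surjection need not have a bounded linear right inverse. We shall use a nonlinear one that respects $\lambda$. For related work on condensing perturbations of surjections, see Gel'man \cite{Ge}.

\begin{lem}\label{lift}
Let $E,E_1$ be Banach spaces, with $E_1$ separable. Let $P\in\mathcal L(E,E_1)$ have lifting constant $\kappa$ for every $\kappa>1$, and let $0<\eta\le\frac14$. Then $P$ has a continuous right inverse $S$ such that
\[
\|Sy\|\le(1+9\eta)\|y\|,\qquad \lambda_E(SQ)\le\frac{1+9\eta}{\eta}\,\lambda_{E_1}(Q)\quad\text{for bounded }Q\subset E_1.
\]
\end{lem}

\begin{proof}
Put $\kappa=(1+9\eta)/(1+8\eta)$. The Bartle--Graves theorem, in the form of \cite[Proposition 7.2]{Mi}, gives a continuous right inverse $S_0$ with $\|S_0y\|\le\kappa\inf\{\|x\|:Px=y\}\le\kappa\|y\|$.

We use a family of Schauder-type projections. Let $(e_i)$ be dense in $E_1$ and put $d_i(y)=\min_{l\le i}\|y-e_l\|$. Let $\chi$ be continuous and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $r>0$ define
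\[
\pi_ry=\sum_{i\ge1}(\chi_i-\chi_{i-1})e_i,\qquad \chi_0=0,\quad \chi_i=\chi(d_i(y)/r).
\]
This is a convex combination. It is locally finite in $(r,y)$, hence continuous. If the $i$th coefficient is positive, then $\|y-e_i\|=d_i(y)<2r$. So $\|\pi_ry-y\|\le2r$. If $d_N(y)\le r$, then $\pi_ry$ lies in the compact set $C_N=\operatorname{co}\{e_1,\dots,e_N\}$.

Put $S0=0$. For $y\ne0$ put $r_j=\eta2^{-j}\|y\|$, $y_j=\pi_{r_j}y$ and
\[
Sy=S_0y_0+\sum_{j\ge1}S_0(y_j-y_{j-1}).
\]
We have $\|y_0\|\le(1+2\eta)\|y\|$ and $\|y_j-y_{j-1}\|\le6r_j$. Hence $S$ is continuous, $PSy=y$, and $\|Sy\|\le\kappa(1+8\eta)\|y\|$.

Let $r>\lambda_{E_1}(Q)$, and choose $N$ with $d_N\le r$ on $Q$. Let $y\in Q$. If $\eta\|y\|<r$, then $\|Sy\|\le(1+9\eta)r/\eta$. Otherwise, consider the terms of $Sy$ with $r_j\ge r$. Each lies in $S_0(C_N)\cup S_0(C_N-C_N)$, and their number is bounded on $Q$. So their sum lies in a fixed compact set. The other terms have total norm at most $12\kappa r\le(1+9\eta)r/\eta$.
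\end{proof}

\begin{thm}[M\"onch \cite{Mo}]\label{monch}
Let $\mathbb W$ be an open ball about $0$ in a Banach space $E$, and let $\psi:\overline{\mathbb W}\to E$ be continuous. Suppose that every countable $D\subset\overline{\mathbb W}$ with $D\subset\overline{\operatorname{co}}(\{0\}\cup\psi D)$ is relatively compact, and that $\zeta\ne\theta\psi\zeta$ for $\zeta\in\partial\mathbb W$ and $0<\theta<1$. Then $\psi$ has a fixed point.
\end{thm}

\subsection{Two lemmas on measures}

For a measure $\nu$ on $[0,a)$ write
\[
\langle f\rangle_\nu=\int f(t)\,e^{\nu((t,a))}\dd\nu(t).
\]
We need the following form of Gronwall's inequality.

\begin{lem}\label{gronwall}
We have $\langle1\rangle_\nu\le e^{|\nu|}-1$. If $m,f\ge0$ are bounded Borel functions with $m(t)\le f(t)+\int_{[0,t)}m\dd\nu$ for $\nu$-a.e.\ $t$, then $\int m\dd\nu\le\langle f\rangle_\nu$.
\end{lem}

\begin{proof}
The $j+1$ subsets of $(s,a)^{j+1}$ on which a given coordinate is strictly the smallest are disjoint. Hence $\int_{(s,a)}\nu((t,a))^j\dd\nu(t)\le\nu((s,a))^{j+1}/(j+1)$. For $w(t)=e^{\nu((t,a))}$ this gives $\int_{(s,a)}w\dd\nu\le w(s)-1$. The same argument on $[0,a)$ proves the first claim. Multiplying the assumed inequality by $w$ and using Fubini's theorem, we get $\int mw\dd\nu\le\langle f\rangle_\nu+\int m(w-1)\dd\nu$.
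\end{proof}

The next lemma is where \eqref{D} enters. It is related to the known degeneracy of Sobolev spaces built on singular measures or vanishing weights \cite{Lo,Bo}.

\begin{lem}\label{bump}
Let $\nu$ be a measure on a bounded open interval $I_0$, and suppose that $\nu'=0$ on a set $E\subset I_0$ of positive Lebesgue measure. For every integer $k\ge0$ and every $\varepsilon>0$ there is $\phi\in C_c^\infty(I_0)$ with
\[
\int\phi\dd t=1,\qquad\int|\phi|\dd t\le2,\qquad\sum_{j=0}^k\int|\phi^{(j)}|\dd\nu<\varepsilon .
\]
\end{lem}

\begin{proof}
Suppose not. By homogeneity, every $\phi\in C_c^\infty(I_0)$ then satisfies
\[
\Big|\int\phi\dd t\Big|\le\frac12\int|\phi|\dd t+\frac1\varepsilon\sum_{j=0}^k\int|\phi^{(j)}|\dd\nu .
\]
Apply the Hahn--Banach theorem in $L^1(\mathrm dt)\times L^1(\nu)^{k+1}$. We obtain bounded Borel functions $f,f_0,\dots,f_k$ with $|f|\le\frac12$ and, in the sense of distributions,
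\[
1-f=\sum_{j=0}^k(-\partial)^j(f_j\nu).
\]
Define distributions by $T_{k+1}=0$ and $T_j=f_j\nu-\partial T_{j+1}$. Then $T_0=1-f$. If $T_j$ is an integrable function, then $\partial T_{j+1}$ is a finite signed measure, so $T_{j+1}$ is a function of bounded variation. By induction, $T_1,\dots,T_{k+1}$ all have bounded variation.

Comparing absolutely continuous parts gives $T_j=f_j\nu'-T_{j+1}'$ a.e., where $T'_{j+1}$ is the pointwise derivative. Thus $T_j=-T_{j+1}'$ a.e.\ on $E$. A function of bounded variation has derivative $0$ at almost every point of its zero set. Descending from $T_{k+1}=0$, we find that $T_0=0$ a.e.\ on $E$. This contradicts $T_0\ge\frac12$.
\end{proof}

\section{Main results}\label{sect3}

We use the following hypotheses.
\begin{enumerate}
\item[\textbf{(A1)}] $Z:L^2(I,\K)\to\X$ is onto.
\item[\textbf{(A2)}] $\delta(\cdot,x)$ is strongly $\mu$-measurable for each $x$. There are nonnegative $n,U\in L^1(\mu)$ and a continuous nondecreasing $\omega:\mathbb R^+\to\mathbb R^+$, with $\gamma=\liminf_{r\to\infty}\omega(r)/r<\infty$, such that for $\mu$-a.e.\ $t$ the map $\delta(t,\cdot)$ is continuous and
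\[
\|\delta(t,x)\|\le n(t)\omega(\|x\|),\qquad\lambda(\delta(t,Q))\le U(t)\lambda(Q)
\]
for all $x\in\X$ and all bounded $Q\subset\X$.
\item[\textbf{(A2$'$)}] \textbf{(A2)} holds with $\omega(r)=\gamma r+\omega(0)$.
\item[\textbf{(A3)}] $g:\Reg(I,\X)\to\X$ is continuous, maps bounded sets to relatively compact sets, and satisfies $\|g(\zeta)\|\le c\|\zeta\|_\infty+d$ with $c,d\ge0$.
\item[\textbf{(A3$_\sigma$)}] $g$ is continuous, and $\sigma$ is a measure on $I$ such that
\[
\|g(\zeta)\|\le c\|\zeta\|_\infty+\int_I\|\zeta(t)\|\dd\sigma(t)+d,\qquad\lambda(g(D))\le\int_Im\dd\sigma .
\]
The second inequality is required for all bounded countable $D\subset\Reg(I,\X)$ and all bounded Borel $m$ with $\lambda(D(t))\le m(t)$ on $I$.
\end{enumerate}
Hypothesis \textbf{(A3)} is the case $\sigma=0$ of \textbf{(A3$_\sigma$)}. We call $g$ \emph{compact and sublinear} if \textbf{(A3)} holds for every $c>0$, with $d$ depending on $c$. A finite sum $g(\zeta)=\sum_ig_i(\zeta(t_i))$ with Lipschitz maps $g_i:\X\to\X$ satisfies \textbf{(A3$_\sigma$)} with $c=0$, where $\sigma$ has mass $\operatorname{Lip}(g_i)$ at $t_i$.

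Throughout this section we put
\[
\alpha=L_1\gamma\,n\,\mu,\qquad\beta=2L_1U\mu,\qquad W\zeta=\Gamma\big(\delta(\cdot,\zeta(\cdot))\big).
\]
By dominated convergence, $W$ is continuous on $\Reg(I,\X)$. Also $W\zeta(0^+)=\mu(\{0\})\delta(0,\zeta(0))$.

As in \cite{NLND}, a \emph{mild solution} of \eqref{sys} is a function $\zeta\in\Reg(I,\X)$ with
\[
\zeta=\R(\cdot,0)(\zeta_0-g(\zeta))+x_u+W\zeta .
\]
The system is \emph{controllable} if for all $\zeta_0,\zeta_1\in\X$ there are a control $u$ and a mild solution $\zeta$ with $\zeta(a)+g(\zeta)=\zeta_1$.

The linear part will enter through the size of its trajectories.

\begin{definition}
A control $u$ generates a \emph{reaching trajectory} for $y\in\X$ if $\xi=x_u$ satisfies $\xi(a)=y$. It generates a \emph{null trajectory} for $y$ if $\xi=\R(\cdot,0)y+x_u$ satisfies $\xi(a)=0$. Let $\rho,p,q$ be bounded nonnegative Borel functions on $I$.

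(a) $\rho$ is a \emph{reaching (null) profile} if there is $C_\rho>0$ such that every $y$ has a reaching (null) trajectory with $\|u\|_{L^2}\le C_\rho\|y\|$ and $\|\xi(t)\|\le\rho(t)\|y\|$ on $I$.

(b) Let $\X_0\subset\X$ be a closed subspace. A continuous map $S:\X_0\to L^2(I,\K)$ is a \emph{reaching (null) map with bounds $(p,q)$} if $Sy$ generates an $\X_0$-valued reaching (null) trajectory $Ty$ for $y$, and
\[
\|Ty(t)\|\le p(t)\|y\|,\qquad\lambda\big((TQ)(t)\big)\le q(t)\lambda(Q)
\]
for all $t\in I$, $y\in\X_0$ and bounded countable $Q\subset\X_0$.
\end{definition}

Given $\zeta_0,\zeta_1$, call a closed subspace $\X_0$ \emph{invariant} if it contains $\zeta_0$, $\zeta_1$, $g(\Reg(I,\X_0))$, all $\R(t,s)\X_0$, and $\delta(t,\X_0)$ for $\mu$-a.e.\ $t$. The space $\X$ itself is invariant.

\begin{lem}\label{maps}
Assume \textup{\textbf{(A2)}} and \textup{\textbf{(A3$_\sigma$)}}. Fix $\zeta_0,\zeta_1$, a number $\eta\in(0,\frac14]$ and finitely many profiles. There is an invariant subspace on which each of these profiles $\rho$ yields a map of the same kind, with bounds
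\begin{equation}\label{pq}
p=(1+9\eta)\rho,\qquad q=2p/\eta .
\end{equation}
For $\eta=\frac14$ both bounds are at most $26\rho$.
\end{lem}

\begin{proof}
We treat one profile; several are handled simultaneously in the same way. The pairs $(y,u)$ for which $u$ generates a trajectory $\xi$ of the given kind for $y$ form a closed subspace of $\X\times L^2(I,\K)$. In it, the conditions
\[
\|y\|\le1,\qquad\|u\|_{L^2}\le C_\rho,\qquad\|\xi(t)\|\le\rho(t)\quad(t\in I)
\]
define a closed, bounded, absolutely convex set. This set is therefore the unit ball of a Banach space $E$. The map $P(y,u)=y$ from $E$ to $\X$ has lifting constant $1$, and $(y,u)\mapsto\xi(t)$ has norm at most $\rho(t)$.

We reduce to separable spaces. Let $\X'$ be a separable closed subspace of $\X$. By \textbf{(A2)}, the sets $\delta(t,\X')$ lie in one separable subspace for $\mu$-a.e.\ $t$. The set $g(\Reg(I,\X'))$ is also separable. Indeed, take increasing finite-dimensional subspaces $H_l$ with dense union in $\X'$. By \textbf{(A3$_\sigma$)}, $g$ maps bounded subsets of $\Reg(I,H_l)$ to relatively compact sets, and $\bigcup_l\Reg(I,H_l)$ is dense in $\Reg(I,\X')$.

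Starting from $\X_1=\operatorname{span}\{\zeta_0,\zeta_1\}$, we can thus choose increasing separable closed subspaces $\X_j\subset\X$ and $E_j\subset E$ such that:
\begin{itemize}
\item $E_j$ contains a $P$-preimage of norm $\|y\|$ for each $y$ in a dense subset of $\X_j$;
\item $\X_{j+1}$ contains $PE_j$, the values of the trajectories of all elements of $E_j$, the set $g(\Reg(I,\X_j))$, all $\R(t,s)\X_j$, and $\delta(t,\X_j)$ for $\mu$-a.e.\ $t$.
\end{itemize}
Let $\X_0$ and $E_0$ be the closures of the unions. By continuity and the density of step functions, $\X_0$ is invariant. Successive approximation shows that $P:E_0\to\X_0$ has lifting constant $\kappa$ for every $\kappa>1$. Apply Lemma \ref{lift}, take the second component of the right inverse, and use $\lambda_{\X_0}\le2\lambda$.
\end{proof}

\begin{lem}\label{fixed}
Assume \textup{\textbf{(A2)}} and \textup{\textbf{(A3$_\sigma$)}}, and let $\X_0$ be invariant. Let $\Theta:\X_0^3\to L^2(I,\K)$ be continuous, and suppose that $x_u$ is $\X_0$-valued for every $u$ in its range. For $\zeta\in\Reg(I,\X_0)$ put
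\[
u_\zeta=\Theta\big(g(\zeta),W\zeta(0^+),W\zeta(a)\big),\qquad\psi\zeta=\R(\cdot,0)(\zeta_0-g(\zeta))+x_{u_\zeta}+W\zeta .
\]
Then $\psi$ has a fixed point, provided that:
\begin{enumerate}
\item[\textup{(F1)}] every bounded countable $D\subset\Reg(I,\X_0)$ with $\lambda(D(t))\le\lambda((\psi D)(t))$ on $I$ satisfies $\lambda(D(t))=0$ on $I$;
\item[\textup{(F2)}] for some $r>0$, no solution of $\zeta=\theta\psi\zeta$ with $0<\theta<1$ has norm $r$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $\psi$ is continuous from $\Reg(I,\X_0)$ into itself. Let $D\subset\overline{\operatorname{co}}(\{0\}\cup\psi D)$ be bounded and countable. By (F1), every $D(t)$ is relatively compact. Then $g(D)$ is relatively compact by \textbf{(A3$_\sigma$)}, and so is $WD$ by Lemma \ref{compact}. Hence $\psi D$, and therefore $D$, is relatively compact. Theorem \ref{monch} applies on the ball of radius $r$.
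\end{proof}

Our first theorem holds for every $h$ and every resolvent operator.

\begin{thm}\label{general}
Assume \textup{\textbf{(A1)}}, \textup{\textbf{(A2)}} and \textup{\textbf{(A3)}}. Let $(p,q)$ be the bounds of a reaching map on $\X$, or let them be given by \eqref{pq} for a reaching profile $\rho$. Put $\bar p=\sup p$ and $B=L_1+(1+L_1)\bar p$. Then \eqref{sys} is controllable if
\begin{equation}\label{new2}
\langle q\rangle_\beta<1
\end{equation}
and one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] $cB+(1+\bar p)|\alpha|<1$;
\item[\textup{(b)}] \textup{\textbf{(A2$'$)}} holds, $\langle p\rangle_\alpha<1$, and $\displaystyle cB\Big[1+\frac{(1+\bar p)(e^{|\alpha|}-1)}{1-\langle p\rangle_\alpha}\Big]<1$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\zeta_0,\zeta_1$. By assumption or by Lemma \ref{maps}, there is a reaching map $S$ with bounds $(p,q)$ on an invariant subspace. In Lemma \ref{fixed} take
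\[
u_\zeta=Sy_\zeta,\qquad y_\zeta=\zeta_1-g(\zeta)-\R(a,0)(\zeta_0-g(\zeta))-W\zeta(a).
\]
Then $\psi\zeta(a)=\zeta_1-g(\zeta)$, so a fixed point of $\psi$ solves the control problem.

\textbf{Step 1:} (F1) holds. Let $D$ be as in (F1). Put $w(t)=\sup_{s\le t}\lambda((WD)(s))$ and $m=w(a)q+w$. Since $w$ is monotone, $m$ is Borel. Since $g(D)$ is relatively compact, $\lambda(D(t))\le m(t)$. Lemma \ref{heinz} gives $w(t)\le\int_{[0,t)}m\dd\beta$. With $J=\int m\dd\beta$ we obtain
\[
m(t)\le q(t)J+\int_{[0,t)}m\dd\beta .
\]
Lemma \ref{gronwall} gives $J\le\langle q\rangle_\beta J$. So $J=0$ and $m=0$.

\textbf{Step 2:} (F2) holds. Let $\zeta=\theta\psi\zeta$ and $r=\|\zeta\|_\infty$. With constants $C$ independent of $\zeta$ and $\theta$,
\[
\|\zeta(t)\|\le cBr+C+p(t)\|W\zeta(a)\|+\|W\zeta(t)\|.
\]
In case (a) this gives $r\le cBr+C+(1+\bar p)L_1\omega(r)\int n\dd\mu$. That inequality fails when $r$ is large and $\omega(r)/r$ is close to $\gamma$.

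In case (b) we have $\|W\zeta(t)\|\le\int_{[0,t)}\|\zeta\|\dd\alpha+C$. For $J=\int\|\zeta\|\dd\alpha$, Lemma \ref{gronwall} gives
\[
J\le(cBr+C)(e^{|\alpha|}-1)+\langle p\rangle_\alpha J .
\]
Together with $r\le cBr+C+(1+\bar p)J$, this bounds $r$.
\end{proof}

\begin{remark}
Theorem \ref{general} contains the theorem of \cite{NLND}. Under \eqref{oldZ}, $Z^{-1}$ is a reaching map with the constant bounds
\[
p=L_1L_2L_3\sqrt a,\qquad q=2L_1L_2\int_0^aP_Z\dd s .
\]
To obtain $q$, apply Lemma \ref{heinz} on the set where $\sup_{y\in Q}\|(Z^{-1}y)(s)\|\le N$. By the Cauchy--Schwarz inequality, the contribution of the complement tends to $0$ as $N\to\infty$. With these bounds, (a) is \eqref{old1}. Condition \eqref{old2} reads $(1+q)|\beta|<1$, whereas \eqref{new2} already follows from $(1+q)(1-e^{-|\beta|})<1$.

Suppose now only that $Z$ is onto and that its inverse with values in $L^2(I,\K)/\ker Z$ has norm at most $L_3$. Then $L_1L_2\kappa\sqrt a$ is a reaching profile for each $\kappa>L_3$. If \eqref{old1} holds, then (a) holds for $\kappa$ near $L_3$ and $\eta$ small. So the system is controllable once $\int U\dd\mu$ is small enough for \eqref{new2}, with no noncompactness hypothesis on $Z^{-1}$.
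\end{remark}

We turn to large nonlinearities. We say that the reaching (null) profiles are \emph{$\nu$-negligible} if the infimum of $\int\rho\dd\nu$ over all such profiles is $0$.

\begin{thm}\label{criterion}
Assume \textup{\textbf{(A1)}}, \textup{\textbf{(A2$'$)}} and \textup{\textbf{(A3$_\sigma$)}}. Let $\nu$ be the restriction of $\alpha+\beta+\sigma$ to $(0,a)$. Suppose that the reaching profiles are $\nu$-negligible, and that either
\begin{enumerate}
\item[\textup{(i)}] $\sigma=0$, or
\item[\textup{(ii)}] $\sigma(\{0,a\})<1$ and the null profiles are $\nu$-negligible.
\end{enumerate}
Then there is $c_0>0$, depending only on $\R,\V,\alpha,\beta,\sigma$, such that \eqref{sys} is controllable whenever $c<c_0$.
\end{thm}

\begin{proof}
(i) Since $x_u(0)=0$, a reaching profile may be set equal to $0$ at $t=0$. So we can choose one with $\langle26\rho\rangle_\alpha<1$ and $\langle26\rho\rangle_\beta<1$. Apply Theorem \ref{general}(b) with $\eta=\frac14$.

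(ii) Put $\sigma_*=\sigma(\{0,a\})$, $C_1=1+\alpha(\{0\})+\beta(\{0\})$ and $\varepsilon=(1-\sigma_*)/(4C_1)$. Choose a reaching profile $\rho$ and a null profile $\tilde\rho$ such that $f=26(\rho+\tilde\rho)$ satisfies $\langle f\rangle_\nu\le\varepsilon$.

Given $\zeta_0,\zeta_1$, let $S$ and $\tilde S$ be the maps from Lemma \ref{maps} with $\eta=\frac14$, and let $T$ and $\tilde T$ denote their trajectories. Put
\begin{gather*}
W^\circ\zeta(t)=\int_{(0,t)}\R(t,s)\delta(s,\zeta(s))\dd\mu(s),\\
z_\zeta=\zeta_0-g(\zeta)+W\zeta(0^+),\qquad y_\zeta=\zeta_1-g(\zeta)-W^\circ\zeta(a),\qquad u_\zeta=\tilde Sz_\zeta+Sy_\zeta .
\end{gather*}
For $t>0$ we have $W\zeta(t)=\R(t,0)W\zeta(0^+)+W^\circ\zeta(t)$. So $u_\zeta$ has the form required in Lemma \ref{fixed}, and
\begin{equation}\label{psi}
\psi\zeta(0)=\zeta_0-g(\zeta),\qquad\psi\zeta(t)=\tilde Tz_\zeta(t)+Ty_\zeta(t)+W^\circ\zeta(t)\quad(t>0).
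\end{equation}
In particular $\psi\zeta(a)=\zeta_1-g(\zeta)$. It remains to check (F1) and (F2).

\textbf{Step 1:} A scalar estimate. Let $m\ge0$ be bounded and Borel on $(0,a)$, let $G,\ell\ge0$, and put $J=\int m\dd\nu$. Suppose that
\begin{equation}\label{scalar}
m(t)\le f(t)(C_1G+J)+\int_{(0,t)}m\dd\nu+\ell\quad(0<t<a),\qquad G\le\sigma_*G+J+\ell .
\end{equation}
Lemma \ref{gronwall} gives $J\le\varepsilon(C_1G+J)+e^{|\nu|}\ell$. Since $\varepsilon\le\frac12$, it follows that $J\le\frac12(1-\sigma_*)G+2e^{|\nu|}\ell$. Substituting this in \eqref{scalar}, we get
\begin{equation}\label{scalar2}
G+\sup m\le C_2\,\ell,
\end{equation}
where $C_2$ depends only on $\sigma_*$, $C_1$, $|\nu|$ and $\sup f$.

\textbf{Step 2:} (F1) holds. Let $D$ be as in (F1). Put $G=\lambda(g(D))$ and $w(t)=\sup_{s\le t}\lambda((W^\circ D)(s))$. Then $\lambda(D(0))\le G$ and $\lambda(D(a))\le G$. Hence
\[
\lambda(\{z_\zeta:\zeta\in D\})\le C_1G,\qquad\lambda(\{y_\zeta:\zeta\in D\})\le G+w(a).
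\]
By \eqref{psi}, $\lambda(D(t))\le m(t):=f(t)(C_1G+w(a))+w(t)$ on $(0,a)$. Lemma \ref{heinz} gives $w(t)\le\int_{(0,t)}m\dd\nu$, and \textbf{(A3$_\sigma$)} gives $G\le\sigma_*G+J$. So \eqref{scalar} holds with $\ell=0$. Therefore $G=0$ and $m=0$.

\textbf{Step 3:} (F2) holds. Let $\zeta=\theta\psi\zeta$, $G=\|g(\zeta)\|$ and $m(t)=\|\zeta(t)\|$. With constants $C$ independent of $\zeta$ and $\theta$, both $\|\zeta(0)\|$ and $\|\zeta(a)\|$ are at most $G+C$. Moreover,
\[
\|z_\zeta\|\le C_1G+C,\qquad\|W^\circ\zeta(t)\|\le\int_{(0,t)}m\dd\nu+C,\qquad\|y_\zeta\|\le G+J+C.
\]
By \eqref{psi} and \textbf{(A3$_\sigma$)}, \eqref{scalar} holds with $\ell=c\|\zeta\|_\infty+C$. Then \eqref{scalar2} gives $\|\zeta\|_\infty\le cC_2\|\zeta\|_\infty+C$. So we may take $c_0=1/C_2$.
\end{proof}

We can now prove the main theorem. It places no restriction on the size of $\gamma$, $n$, $U$, $|\mu|$ or $\sigma((0,a))$.

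\begin{thm}\label{main}
Let the coefficients be analytic, and assume \textup{\textbf{(A1)}} and \textup{\textbf{(A2$'$)}}. Suppose that either
\begin{enumerate}
\item[\textup{(i)}] $h$ satisfies \eqref{D} and $g$ satisfies \textup{\textbf{(A3)}}; or
\item[\textup{(ii)}] $h'=0$ a.e., the coefficients are time-invariant or $\Delta=0$, and $g$ satisfies \textup{\textbf{(A3$_\sigma$)}} with $\sigma$ singular and $\sigma(\{0,a\})<1$.
\end{enumerate}
Then \eqref{sys} is controllable whenever $c<c_0$, where $c_0>0$ depends only on $\R,\V,\alpha,\beta,\sigma$. In particular, it is controllable in case \textup{(i)} for every compact sublinear $g$, and in case \textup{(ii)} for every Lipschitz multipoint condition at times in $(0,a)$.

The assumptions on the coefficients may be replaced by smoothness of $\R$ together with the rank condition, at $a$ in case \textup{(i)} and at every point of $I$ in case \textup{(ii)}.
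\end{thm}

\begin{proof}
By Lemma \ref{rank}, it suffices to work under the assumptions in the last sentence. Let $\nu$ be as in Theorem \ref{criterion}, with $\sigma=0$ in case (i). Then $\nu'=0$ a.e.\ on $\{h'=0\}$. We show that the required profiles are $\nu$-negligible.

Choose $k$ and $\kappa$ such that $F(\tau,\tau):=F^k(\tau,\tau)$ has lifting constant $\kappa$, for $\tau=a$ in case (i) and for all $\tau\in I$ in case (ii). The uniform choice is possible by \eqref{stable} and compactness. Let $M$ bound the norms and the Lipschitz constants on $\Sigma$ of $\R,F_0,\dots,F_k$.

\textbf{Step 1:} Short controls. We use the classical device of combining derivatives of an approximate Dirac mass. For $\phi\in C_c^\infty(0,a)$ and $v\in\K^{k+1}$ let
\[
u[\phi,v]=\sum_{j=0}^k\phi^{(j)}v_j,\qquad\Phi=\sum_{j=0}^k|\phi^{(j)}|.
\]
Integrating by parts $j$ times gives
\[
\int_0^tF_0(t,s)\phi^{(j)}(s)\dd s=\sum_{i<j}\phi^{(j-1-i)}(t)F_i(t,t)+\int_0^tF_j(t,s)\phi(s)\dd s .
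\]
Hence
\begin{equation}\label{short}
\Big\|x_{u[\phi,v]}(t)-\int_0^t\phi(s)F(t,s)v\dd s\Big\|\le M\Phi(t)\|v\|\qquad(t\in I).
\end{equation}
Now let $\phi\in C_c^\infty(b,\tau)$ satisfy $\int\phi=1$ and $\int|\phi|\le2$, with $\tau$ as above. The operator $H=\int_b^\tau\phi(s)F(\tau,s)\dd s$ is within $2M(\tau-b)$ of $F(\tau,\tau)$. By \eqref{stable}, $H$ has lifting constant $2\kappa$ as soon as $4\kappa M(\tau-b)\le1$.

\textbf{Step 2:} The reaching profiles are $\nu$-negligible. Take $\tau=a$, $b$ close to $a$, and $\varepsilon>0$. Lemma \ref{bump} gives $\phi$ as in Step 1 with $\int\Phi\dd\nu<\varepsilon$. Given $y$, choose $v$ with $Hv=y$ and $\|v\|\le2\kappa\|y\|$. Since $\Phi(a)=0$, \eqref{short} shows that $u[\phi,v]$ generates a reaching trajectory for $y$. Its $L^2$ norm is at most a constant, depending on $\phi$, times $\|y\|$. By \eqref{short} again,
\[
\rho=2\kappa M\big(2\cdot\one_{(b,a]}+\Phi\big)
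\]
is a reaching profile. We have $\int\rho\dd\nu\le2\kappa M(2\nu((b,a))+\varepsilon)$, which tends to $0$ as $b\to a$ and $\varepsilon\to0$. Theorem \ref{criterion}(i) now proves case (i).

\textbf{Step 3:} In case (ii) the null profiles are $\nu$-negligible. Because of the memory term, a state that has been brought to $0$ need not stay there. We therefore reset it along a fine grid.

Let $N\ge4\kappa Ma$ and $t_i=ia/N$. For $1\le i\le N$, Lemma \ref{bump} gives $\phi_i\in C_c^\infty(t_{i-1},t_i)$ with $\int\Phi_i\dd\nu<N^{-2}$. Let $H_i$ be the corresponding operator from Step 1, with $\tau=t_i$. Given $y$, put $\xi_0=\R(\cdot,0)y$ and choose recursively $v^i$ and $\xi_i$ with
\[
H_iv^i=-\xi_{i-1}(t_i),\qquad\|v^i\|\le2\kappa\|\xi_{i-1}(t_i)\|,\qquad\xi_i(t)=\xi_{i-1}(t)+\int_0^t\phi_i(s)F(t,s)v^i\dd s .
\]
Put $s_i=\|y\|+2\sum_{l\le i}\|v^l\|$. Then $s_1\le(1+4\kappa M)\|y\|$. For $i\ge1$ we have $\xi_i(t_i)=0$, and $\xi_i$ is $Ms_i$-Lipschitz on $[t_i,a]$. Therefore
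\[
\|v^{i+1}\|\le\frac{2\kappa Ma}{N}s_i,\qquad s_{i+1}\le\Big(1+\frac{4\kappa Ma}{N}\Big)s_i\qquad(1\le i<N).
\]
It follows that $s_N\le C\|y\|$. Here and below $C$ is independent of $N$, $y$ and the $\phi_i$.

On $[t_i,t_{i+1}]$ we have $\xi_N=\xi_{i+1}$. For $i=0$ this gives $\|\xi_N(t)\|\le Ms_1$. For $i\ge1$ it gives
\[
\|\xi_N(t)\|\le Ms_ia/N+2M\|v^{i+1}\|\le C\|y\|/N .
\]
Let $u=\sum_iu[\phi_i,v^i]$. Its $L^2$ norm is at most a constant, depending on the $\phi_i$, times $\|y\|$. By \eqref{short}, $\R(\cdot,0)y+x_u$ differs from $\xi_N$ by at most $C\|y\|\sum_i\Phi_i$. In particular it vanishes at $a$. Thus
\[
\tilde\rho=C\Big(\one_{[0,t_1]}+\frac1N+\sum_{i=1}^N\Phi_i\Big)
\]
is a null profile. Finally,
\[
\int\tilde\rho\dd\nu\le C\Big(\nu((0,a/N])+\frac{|\nu|+1}{N}\Big)\longrightarrow0\qquad(N\to\infty).
\]
Theorem \ref{criterion}(ii) completes the proof.
\end{proof}

The next result shows that \eqref{D} describes exactly the functions $h$ for which Theorem \ref{main}(i) is true.

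\begin{thm}\label{sharp}
Suppose that $h$ does not satisfy \eqref{D}. Then there is a system \eqref{sys} with $\X=\mathbb R^2$, $\K=\mathbb R$, constant $\A$ and $\Delta$, and $g=0$, which satisfies \textup{\textbf{(A1)}} and \textup{\textbf{(A2$'$)}} and is not controllable.
\end{thm}

\begin{proof}
Take the linear part
\[
x_1'=x_1+x_2-w,\qquad x_2'=u,\qquad\text{where }w(t)=\int_0^tx_2(s)\dd s .
\]
We have $(x_1-w)'=x_1-w$, so $x_1=w$ for zero initial data. Thus $Z$ is the controllability operator of the double integrator, which is onto.

There is $b<a$ with $h'>0$ a.e.\ on $(b,a)$. Choose a Borel set $E\subset(b,a)$ of full Lebesgue measure on which $0<h'<\infty$ and which is null for the singular part of $\mu$. Then $(\one_E/h')\mu$ is Lebesgue measure on $(b,a)$.

Choose $\chi\in C^1(I)$, positive on $[0,a)$, with $\chi=1$ on $[0,b]$, $\chi'(b)=0$, and $\chi(t)=a-t$ near $a$. The function $f=(1+\chi')/\chi$ equals $1$ on $[0,b]$ and $0$ near $a$, so it is bounded. Put
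\[
\delta(t,x)=\frac{\one_E(t)}{h'(t)}\Big((f(t)-1)x_1+(\chi(t)-1)x_2,\ 0\Big).
\]
Then \textbf{(A2$'$)} holds, with $n$ a multiple of $\one_E/h'$ and $U=0$.

A mild solution with $\zeta_0=0$ is absolutely continuous and satisfies $x_1'=fx_1+\chi x_2-w$ a.e. Hence $(x_1-\chi w)'=f\,(x_1-\chi w)$, and so $x_1=\chi w$. Thus $x_1(a)=0$ for every control.
\end{proof}

\begin{remark}\label{limits}
Without the rank condition, analyticity cannot be weakened to $C^\infty$ smoothness. Take $x_1'=\varphi(t)x_2$, $x_2'=u$, where $\varphi$ is smooth, positive on $[0,a/2)$ and zero afterwards. Then $Z$ is onto. If $\mu$ is the unit mass at $3a/4$ and $\delta(t,x)=-x$, every solution has $x_1(a)=0$.

The restrictions on $g$ cannot be dropped either. For $g(\zeta)=-\zeta(0)$ the initial condition forces $\zeta_0=0$. This $g$ satisfies \textbf{(A3$_\sigma$)} with $c=0$ and $\sigma(\{0,a\})=1$. In finite dimensions it also satisfies \textbf{(A3)} with $c=1$.
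\end{remark}

\section{Examples}\label{sect4}

In both examples $\A$ is unbounded. By Proposition \ref{bounded}, neither is covered by \cite{NLND}.

\subsection{A viscoelastic string}

Consider \eqref{sys} with the linear part
\[
w_{tt}=w_{xx}+\int_0^t\mathsf G(t,s)w_{xx}(s)\dd s+u\quad\text{in }(0,\pi),\qquad w(t,0)=w(t,\pi)=0 .
\]
Here $\mathsf G$ is $C^2$ and bounded together with its derivatives. Let $\X=H_0^1\times L^2$ with the energy norm, let $\K=L^2$, and put
\[
\A(w,v)=(v,w_{xx}),\qquad\Delta(t,s)(w,v)=(0,\mathsf G(t,s)w_{xx}),\qquad\V u=(0,u).
\]
By \cite{Gr}, the resolvent operator exists and classical solutions are mild solutions.

Let $h$ satisfy \eqref{D}; for instance, $h$ may be a pure jump function with a dense set of jumps. Let $\delta$ satisfy \textbf{(A2$'$)}; for instance, it may be any Lipschitz map of $\X$. Let $g$ be compact and sublinear. We claim that \eqref{sys} is controllable.

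Let $\nu$ be as in Theorem \ref{criterion}. Take $\phi\in C_c^\infty(b,a)$ from Lemma \ref{bump} with $k=0$, and put $\chi(t)=\int_0^t\phi$. For $y\in\Y$, let $f$ solve $f_{tt}=f_{xx}$ with Dirichlet conditions and $(f,f_t)(a)=y$. An integration by parts in the memory term shows that $w=\chi f$ solves the linear equation with
\[
u(t)=2\phi(t)f_t(t)+\phi'(t)f(t)-\mathsf G(t,t)\chi(t)f_t(t)+\int_0^t\partial_s\big(\mathsf G(t,s)\chi(s)\big)f_t(s)\dd s .
\]
This solution starts at $0$ and ends at $y$. Conservation of the energy of $f$ and Poincar\'e's inequality give
\[
\|u\|_{L^2}\le C_\phi\|y\|,\qquad\|(w,w_t)(t)\|\le\big(|\chi(t)|+|\phi(t)|\big)\|y\|.
\]
The construction is linear in $y$, so it extends to all $y\in\X$. Hence $Z$ is onto and $2\cdot\one_{(b,a]}+|\phi|$ is a reaching profile. Its $\nu$-integral is at most $2\nu((b,a))+\varepsilon$. The claim follows from Theorem \ref{criterion}(i).

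\subsection{A Schr\"odinger equation with a multipoint condition}

Let $O$ be a nonempty open subset of the torus $\mathbb T^2$. In $\X=\K=L^2(\mathbb T^2;\mathbb C)$ consider
\[
\mathrm d\zeta=(\mathrm i\nabla^2\zeta+\one_Ou)\dd t+M_0\cos|\zeta|\dd h(t),\qquad\zeta(0)+\sum_{j=1}^lc_j\zeta(t_j)=\zeta_0,
\]
where $0<t_j<a$. Suppose that the support of $\mu$ is nowhere dense. This includes the Cantor function and the Zeno-type function $h$ used in \cite[Section 4]{NLND}. Then the system is controllable for all values of $M_0,c_1,\dots,c_l$.

Indeed, \textbf{(A2$'$)} holds, and \textbf{(A3$_\sigma$)} holds with $c=0$ and $\sigma$ carried by the $t_j$. The free group is unitary, and the linear equation is exactly controllable from $O$ in every positive time \cite{AM}. Steering only during an interval $[b,b']\subset(0,a)$ gives the reaching profile and the null profile
\[
\rho=C\one_{[b,b']}+\one_{(b',a]},\qquad\tilde\rho=\one_{[0,b)}+C\one_{[b,b']},
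\]
where $C$ depends on $b'-b$. The measure $\nu$ has nowhere dense support. So $[b,b']$ can be chosen $\nu$-null and arbitrarily close to $a$, or to $0$. Both kinds of profile are therefore $\nu$-negligible, and Theorem \ref{criterion}(ii) applies.

\section{Conclusion}

The controllability theorem of \cite{NLND} holds without norm-continuity of the resolvent, and it then applies to unbounded coefficients. For exactly controllable linear parts with bounded analytic coefficients, nonlinearities satisfying \textbf{(A2$'$)} and compact sublinear nonlocal terms, the smallness conditions can be removed for the whole class if and only if $h$ satisfies \eqref{D}. For unbounded coefficients, Theorem \ref{criterion} gives only a sufficient condition. We do not know which unbounded linear parts remain controllable for every singular $h$.

\end{document}
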